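# A Critical Dimension for Sequential Sampling in Stochastic Kriging-Assisted Simulation with Unbounded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulation with covariates, in which several system designs are simulated offline at $m$ covariate points and stochastic kriging then selects a design for any covariate value that arrives. The error is the integrated probability of false selection (IPFS), with a fixed indifference zone, averaged over the Gaussian process model. We ask whether the simulation outputs should guide the choice of covariate points when the covariates are unbounded. We assume independent centered mean surfaces with a common known Matérn or squared exponential kernel, normal noise with a common known variance, and simulation of every design at every point. For $d$-dimensional covariates with tails of the type $\exp(-|x|^\beta)$, we find the smallest budget that attains a target IPFS, including its leading constant, as the target tends to zero. Relative to the best static design, sequential sampling saves asymptotically nothing if $d<\beta$, an explicit constant factor if $d>\beta$, and a strictly intermediate factor if $d=\beta$. With normal covariates it therefore helps exactly when there are at least two of them. Three sampling stages always suffice. We also show that sampling standard normal covariates from their own distribution gives only a polynomial rate of IPFS, and we compute its exponent for both kernels.

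**Keywords:** simulation with covariates, stochastic kriging, ranking and selection, sequential sampling, large deviations

## 1 Introduction

Simulation is often too slow to run after a decision problem has arrived. One remedy is to simulate the competing designs in advance, over a range of covariate values, and to answer each new problem from a fitted metamodel (Hong and Jiang 2019, Shen et al. 2021). The analyst must then decide how many covariate points to simulate and where to put them.

Li et al. (2022) studied this framework with stochastic kriging (SK), drawing the covariate points from the population distribution of the covariates. They measured selection error by the integrated probability of false selection (IPFS). They proved polynomial upper bounds on IPFS, and exponential ones under a tail condition on the mean squared error (MSE). They verified that condition for a finite-rank kernel with normal covariates. They also proposed their rates as a benchmark for adaptive sampling methods.

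Two features of their formulation interact in a way that seems not to have been examined. The covariates may be unbounded, and IPFS averages over the random mean surfaces. With unbounded covariates, a smaller IPFS requires good selections on a larger region. With random surfaces, a hard instance matters only if it is probable enough. This leads to our question: *with unbounded covariates, when does it pay to look at the outputs before deciding where to simulate next?*

The answer depends on the number of covariates, for the following informal reason. An IPFS of $e^{-L}$ with normal covariates requires good selections on a region of volume of order $L^{d/2}$. A sequential policy economizes wherever one design is clearly best. It cannot economize if the leading designs are nearly tied throughout the region, and this event has probability $\exp(-cL^{d/2})$. For $d=1$ the event is much more likely than $e^{-L}$, so the budget must cover it. For $d\ge3$ it can be ignored. For $d=2$ the two probabilities compete.

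### 1.1 Contributions

We make three contributions. All assume a correctly specified centered SK model with a common known Matérn or squared exponential kernel, normal noise of common known variance, and simulation of every design at every covariate point.

First, we find the rate of IPFS when standard normal covariates are sampled from their own distribution. For the squared exponential kernel it is $m^{-\sinh(u)/u+o(1)}$, where $u$ is an explicit function of the length scale. For the Matérn kernel of smoothness $\nu$ it is $m^{-1}\exp\{-(c+o(1))(\log m)^{\nu/(2\nu+1)}\}$, with $c$ explicit.

Second, for covariate tails of the type $\exp(-|x|^\beta)$, we find the asymptotically smallest static budget that attains a given IPFS. The optimal IPFS is exponentially small in a power of $m$.

Third, for the same covariates, we find the asymptotically smallest budget over all sequential policies. This is our main result. The ratio of the sequential to the static budget has a phase transition at $d=\beta$, and we identify its limit below, at and above this dimension.

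### 1.2 Literature Review

Our results draw on two bodies of work.

The first concerns the error of kriging with noisy data (Ankenman et al. 2010). The local relation between sampling density and MSE comes from the equivalent kernel of Silverman (1984); see Sollich and Williams (2005) for the squared exponential case. Pauwels et al. (2018) proved this relation for Matérn kernels and a fixed design density, and the constant $\kappa$ below is the one in their work. Our Lemmas 3 and 4 adapt the relation to finite designs on growing regions. Theorem 1 uses a convexity bound of Opper and Vivarelli (1999) and an operator comparison familiar from Caponnetto and De Vito (2007). Theorem 2 uses the spectral factorization of Wiener–Kolmogorov prediction.

The second is ranking and selection. Glynn and Juneja (2004) characterized static allocations with optimal error exponents, and Gao et al. (2019) treated finitely many covariate values. For continuous covariates, Shen et al. (2021) gave guarantees under linear models, and Ding et al. (2022) proved consistency of a knowledge gradient policy. Without covariates, Degenne (2023) and Li and Wan (2026) found obstacles to attaining oracle exponents adaptively. Huang et al. (2026) showed that near ties govern the error exponent of Bayesian selection with abstention, using a posterior bound like the upper bound in our Lemma 1(i). We know of no earlier result on optimal budgets for IPFS with unbounded covariates, or on a critical dimension for this problem. Our proof of Lemma 6 borrows the idea of finite-range approximation from Donsker and Varadhan (1985).

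Section 2 sets up the problem. Sections 3 and 4 treat population sampling and optimal sampling. Section 5 evaluates the constants, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Stochastic Kriging

There are $k\ge2$ designs with mean surfaces $\mathbf y=(y_1,\dots,y_k)$. The covariate has density $p$ on $\mathbb R^d$. We use the model of Li et al. (2022) without the regression term, under the following assumptions.

**A.1** The $y_i$ are independent centered stationary Gaussian processes with continuous paths and a common known covariance $K(x-x')$. Using a covariate point $X_j$ returns $y_i(X_j)+\epsilon_{ij}$ for every $i$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $\mathbf y$, with $\sigma>0$ known.

**A.2** Write $K(x)=(2\pi)^{-d}\int S(\omega)e^{i\omega\cdot x}d\omega$ and $K(0)=\tau^2$. The kernel is one of the following.

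1. *Matérn*, with smoothness $\nu>0$ and inverse length scale $\lambda>0$:
$$S(\omega)=A(\lambda^2+|\omega|^2)^{-s},\qquad s=\nu+\tfrac d2,\qquad A=\tau^2\lambda^{2\nu}(4\pi)^{d/2}\,\Gamma(s)/\Gamma(\nu).$$
2. *Squared exponential*: $K(x)=\tau^2e^{-\varphi|x|^2}$ with $\varphi>0$, so that $S(\omega)=\tau^2(\pi/\varphi)^{d/2}e^{-|\omega|^2/(4\varphi)}$.

An output may be the average of a fixed number of replications. Points may be reused, and the budget $m$ counts every use.

A *sequential* policy chooses each of $X_1,\dots,X_m$ from the earlier points and outputs, possibly with randomization. A *static* policy does not use the outputs. *Population sampling* is the static policy that draws the points i.i.d. from $p$.

The sampling rule does not affect the posterior. Given the data, the $y_i(x)$ are therefore independent $N(\hat y_i(x),v(x))$, where $\hat y_i$ is the SK predictor and $v$ is its MSE. With the points held fixed, $v(x)$ is the smallest MSE of a linear predictor. It also has the standard dual form
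$$v(x)=\sup\Big\{f(x)^2:\ \|f\|_{\mathbb H}^2+\sigma^{-2}\sum_{j=1}^m f(X_j)^2\le1\Big\}.\tag{1}$$
Here $\mathbb H$ is the reproducing kernel Hilbert space of $K$. Its norm is $\|f\|_{\mathbb H}^2=(2\pi)^{-d}\int|\widehat f|^2/S$, where $\widehat f$ is the Fourier transform of $f$.

### 2.2 Target Measures

At $x$ we select the design $\hat\imath(x)$ with the smallest $\hat y_i(x)$. Fix an indifference-zone parameter $\delta>0$ and define
$$\Pi(x)=\mathbb P\big(y_{\hat\imath(x)}(x)\ge\min_iy_i(x)+\delta\ \big|\ \text{data}\big),\qquad \mathrm{IPFS}=\mathbb E\int\Pi(x)p(x)\,dx .$$
For a static policy, $\mathrm{IPFS}(X^m)$ denotes the same expectation conditional on the covariate points. This is the measure of Li et al. (2022).

Let $m^{\rm st}(L)$ be the smallest $m$ for which some static policy has $\mathrm{IPFS}\le e^{-L}$. Define $m^{\rm seq}(L)$ likewise for sequential policies. The budget is a fixed number in both cases.

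For a vector in $\mathbb R^k$, let $\Delta$ be its second smallest coordinate minus its smallest. Write $\hat\Delta(x)=\Delta(\hat{\mathbf y}(x))$, and let $\bar\Phi$ be the standard normal tail function.

**LEMMA 1.** *Assume A.1 and A.2.*

*(i) Under every policy,*
$$\bar\Phi\Big(\frac{\delta+\hat\Delta(x)}{\sqrt{2v(x)}}\Big)\le\Pi(x)\le k\exp\Big\{-\frac{(\delta+\hat\Delta(x))^2}{4v(x)}\Big\}.\tag{2}$$

*(ii) For every $t>0$ there is $c_t>0$ such that, for all fixed covariate points and all $x$,*
$$c_t\,\bar\Phi\Big(\frac{\delta+t}{\sqrt{2v(x)}}\Big)\le\mathbb E\,\Pi(x)\le k\exp\Big\{-\frac{\delta^2}{4v(x)}\Big\}.\tag{3}$$

*(iii) No selection rule has a smaller posterior error probability than $\Pi(x)$. Hence $\Pi(x)$ is a supermartingale as data accumulate.*

## 3 Convergence Rates of IPFS under Population Sampling

In this section the covariates are standard normal. The law $N(\mu,c^2I_d)$ reduces to this case by a change of origin and length scale.

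**THEOREM 1.** *Assume A.1 and the squared exponential kernel, and use population sampling from $N(0,I_d)$. Define $u>0$ by $\cosh u=1+1/(4\varphi)$. Then, as $m\to\infty$,*
$$-\frac{\log\mathrm{IPFS}(X^m)}{\log m}\ \longrightarrow\ \alpha_*:=\frac{\sinh u}{u}\qquad\text{in probability.}$$

The sample fills a ball of radius about $\sqrt{2\log m}$. The proof shows that SK extrapolates accurately to $\sqrt{\alpha_*}$ times this radius and no further. Matérn kernels extrapolate much less, and the gain appears only in a second term.

**THEOREM 2.** *Assume A.1 and the Matérn kernel, and use population sampling from $N(0,I_d)$. Let*
$$C_\nu=\frac{\tau^2\lambda^{2\nu}\,\Gamma(d/2)}{\Gamma(\nu+1)\,\Gamma(\nu+d/2)}.$$
*Then, as $m\to\infty$,*
$$-\frac{\log\{m\cdot\mathrm{IPFS}(X^m)\}}{(2\log m)^{\nu/(2\nu+1)}}\ \longrightarrow\ \Big(1+\frac1{2\nu}\Big)\Big(\frac{\nu\delta^2}{2C_\nu}\Big)^{1/(2\nu+1)}\qquad\text{in probability.}$$

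**REMARK 1.** *(On the tail condition for exponential rates)* Assumption A.6 of Li et al. (2022) asks that $v(X_0)/R_m$ have an exponential tail, where $X_0\sim p$ and $R_m$ is a rate function. If $R_m\le m^{-c}$ for some $c>0$, this assumption and (3) would make IPFS smaller than every power of $m$. Theorems 1 and 2 show that the assumption fails for both kernels in this setting.

## 4 Convergence Rates of IPFS under Optimal Sampling

We now allow a wider class of covariate distributions.

**A.3** The density $p$ is positive and continuous, and $-\log p(x)/U(x)\to1$ as $|x|\to\infty$. Here $U$ is continuous, positive away from the origin, and satisfies $U(cx)=c^\beta U(x)$ for all $c>0$ and some $\beta>0$.

Nondegenerate normal laws and their finite mixtures have $\beta=2$. Products of Laplace or logistic densities have $\beta=1$. Put $\theta=d/\beta$, so that $\{U\le L\}$ has volume proportional to $L^\theta$.

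Let $\varrho(L)$ be defined as follows. It will be the number of points per unit volume that brings the MSE down to $\delta^2/(4L)$. For the Matérn kernel, set
$$q=1+\frac d{2\nu},\qquad\kappa=\frac1{(2\pi)^d}\int\frac{d\omega}{1+|\omega|^{2s}},\qquad\varrho(L)=\sigma^2A^{d/(2\nu)}\Big(\frac{4\kappa L}{\delta^2}\Big)^q.$$
For the squared exponential kernel, set
$$q=1,\qquad\kappa=\frac{\operatorname{vol}\{|\omega|\le1\}}{(2\pi)^d},\qquad\varrho(L)=\sigma^2(4\varphi\log L)^{d/2}\,\frac{4\kappa L}{\delta^2}.$$
In both cases let
$$W=\int(1-U(x))_+^q\,dx,\qquad m_0(L)=WL^\theta\varrho(L).$$

**THEOREM 3.** *Under A.1–A.3, $m^{\rm st}(L)/m_0(L)\to1$ as $L\to\infty$.*

The designs in the proof have density approximately proportional to $(L-U(x))_+^q$. For standard normal covariates they fill a ball whose radius grows like a power of $m$.

To state the main result, define
$$g(\mathbf y)=\big(1+\Delta(\mathbf y)/\delta\big)^{-2q},\qquad\bar g=\mathbb E\,g(\mathbf y(0)).$$
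The value $g(\mathbf y(x))$ is the fraction of the static effort that is needed near $x$ once the gap there is known. The critical case also involves
$$\psi(t)=\lim_{R\to\infty}R^{-d}\log\mathbb E\exp\Big\{t\int_{[0,R]^d}g(\mathbf y(x))\,dx\Big\},$$
$$\Psi(t)=\int\psi\Big(\frac{t\,(1-U(x))_+^q}{W}\Big)dx,\qquad J(z)=\sup_{t\ge0}\{tz-\Psi(t)\}.$$

**THEOREM 4.** *Under A.1–A.3, the limit defining $\psi$ exists, and*
$$\lim_{L\to\infty}\frac{m^{\rm seq}(L)}{m^{\rm st}(L)}=\begin{cases}1,&d<\beta,\\[2pt] g_c:=\displaystyle\sup_{0<z<1}\frac{z}{(1+J(z))^{q+1}},&d=\beta,\\[8pt] \bar g,&d>\beta.\end{cases}$$
*Moreover, $\bar g<g_c<1$. The limits are unchanged if sequential policies are restricted to three stages.*

We next describe the policy. Write $\varrho=\varrho(L)$. For $r>0$, define the bandwidth $b_r=(Ar\varrho/\sigma^2)^{1/(2s)}$ in the Matérn case and $b_r=(4\varphi\log\varrho)^{1/2}$ in the squared exponential case. Then $b:=b_1\to\infty$ and $b^d/\varrho\asymp1/L$. Choose
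$$h=(b^d\varrho)^{-1/(2d)},\qquad\xi=b^{-2/3},\qquad\eta\sim b^{-1/3}\ \text{ with }\eta/h\text{ an integer}.$$
Thus $h\ll1/b\ll\xi\ll\eta\to0$ and $\varrho h^d\to\infty$.

The *cells* are the half-open cubes $Q$ of the grid $\eta\mathbb Z^d$ that meet $\{U\le2L\}$. Their union is $\Omega$. A cell has center $x_Q$ and $\xi$-neighborhood $Q^+$. A set has *level* $r$ if each of its points in the lattice $h\mathbb Z^d$ has been used at least $r\varrho h^d$ times. For $r$ bounded away from zero, bringing $Q^+$ to level $r$ costs at most $(1+o(1))r\varrho\eta^d$ points.

**Three-Stage Procedure.** The inputs are $L$, a budget fraction $z>0$, a small $a\in(0,1]$, and the tolerance $\gamma=\gamma(L)\to0$ of Lemma 5.

1. *Pilot.* Bring $\Omega$ to level $a$. On each cell, let $\tilde y_i$ be the average of that cell's pilot outputs for design $i$.
2. *Allocation.* For $0\le t\le1$, put
$$r_Q(t)=\big(t-U(x_Q)/L\big)_+^q\,g(\tilde{\mathbf y}(x_Q)),\qquad H(t)=\frac{\eta^d}{WL^\theta}\sum_Qr_Q(t).$$
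Let $\hat t$ be the largest $t\in[0,1]$ with $H(t)\le z$. Bring each $Q^+$ to level $r_Q(\hat t)+a$.
3. *Repair.* Compute the SK predictors. Mark each cell in which $|\hat y_i-\tilde y_i|>\gamma$ somewhere, for some $i$. If the marked cells have total volume at most $\gamma L^\theta$, bring $Q^+$ to level 1 for every marked $Q$.

**REMARK 2.** *(On the critical case)* When the pilot reveals unusually many near ties, the procedure lowers its target from $e^{-L}$ to $e^{-\hat tL}$. At $d=\beta$, the constant $g_c$ is the threshold budget fraction at which the rarity of such surfaces pays for the lower target.

**REMARK 3.** *(On adaptive MSE sampling)* Li et al. (2022) compared population sampling with a rule that samples where the MSE is largest. With known parameters, the MSE does not depend on the outputs. Rules based on it alone are therefore static and obey the lower bound of Theorem 3.

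## 5 Numerical Examples

This section evaluates the limiting constants for standard normal covariates. It reports no simulation experiments.

For the squared exponential kernel with $\varphi=2$, $1/2$ and $1/8$, the exponent $\alpha_*$ in Theorem 1 is about $1.04$, $1.16$ and $1.60$, in every dimension. By Theorem 3, the best static design instead has IPFS $\exp\{-m^{1/(q+d/2)+o(1)}\}$. The power of $m$ here is $2/3$ for the squared exponential kernel with $d=1$. It is $2/7$ for the Matérn kernel with $\nu=3/2$ and $d=3$.

For $k=2$, the density of $\Delta(\mathbf y(0))$ is at most $1/(\sqrt\pi\,\tau)$. Hence
$$\bar g\le\frac{\delta}{\sqrt\pi\,\tau\,(2q-1)}.$$
With $\delta=\tau/10$, Theorem 4 gives the following limits of $m^{\rm st}/m^{\rm seq}$.

| Kernel | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Squared exponential | $1$ | $>1$ | $>17$ | $>17$ |
| Matérn, $\nu=3/2$ | $1$ | $>1$ | $>53$ | $>135$ |

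## 6 Conclusions and Discussion

Under A.1–A.3, sequential sampling lowers the leading term of the budget exactly when the volume of $\{U\le L\}$ grows at least linearly in $L$. Its gain is a constant factor, which can be large when the indifference zone is small. For standard normal covariates, spreading the design far beyond a population sample matters even more, because it changes the IPFS from polynomial to stretched exponential.

The results are limits as the target IPFS tends to zero, and we have not bounded the speed of convergence. We have not treated unknown kernel parameters, regression terms, or unequal allocation among the designs.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $v,\ \Pi$ | posterior variance and posterior probability of false selection |
| $\Delta,\ g$ | gap between the best two designs, and relative local effort |
| $L,\ \theta$ | target exponent, and $d/\beta$ |
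| $D$ | the region $\{U\le L\}$ |
| $h,\ \eta,\ \xi$ | lattice spacing, cell side and cell margin |
| $v_r$ | $\delta^2r^{-1/q}/(4L)$, the MSE associated with level $r$ |
| $C,\ c$ | positive constants that may change from line to line |

## Appendix B. Technical Proofs

We use Gaussian concentration in the following form (Ledoux 2001). Let $Z$ be an almost surely finite supremum of centered, jointly Gaussian variables with variances at most $\varsigma^2$. Alternatively, let $Z$ be a function of white noise that is $\varsigma$-Lipschitz under $L^2$ shifts. Then
$$\mathbb Ee^{tZ}\le\exp\{t\,\mathbb EZ+\varsigma^2t^2/2\}.\tag{4}$$

**Proof of Lemma 1.** Label the designs so that $\hat y_1(x)\le\dots\le\hat y_k(x)$. False selection is the union over $i\ge2$ of the events $y_1(x)-y_i(x)\ge\delta$. Their posterior probabilities are $\bar\Phi((\delta+\hat y_i-\hat y_1)/\sqrt{2v})$, and the largest occurs at $i=2$. This proves (i).

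For fixed points, $\hat{\mathbf y}(x)$ has the law of $(1-v(x)/\tau^2)^{1/2}\mathbf y(0)$. So (ii) holds with $c_t=\mathbb P(\Delta(\mathbf y(0))\le t)$.

Given the data, the errors $y_i(x)-\hat y_i(x)$ are i.i.d. Exchanging the errors of designs 1 and $j$ maps the event that $j$ is within $\delta$ of the best into the corresponding event for design 1. Hence $\Pi(x)$ is the minimum of the $k$ posterior error probabilities. Each of these is a martingale, which proves (iii). □

**Proof of Theorem 1.** Under $N(0,I_d)$, the kernel has eigenvalues $\mu_l=\tau^2(1-e^{-u})^de^{-u(l_1+\dots+l_d)}$ for $l\in\mathbb N_0^d$. Its eigenfunctions $\phi_l$ are products of scaled Hermite functions (Rasmussen and Williams 2006, Section 4.3.1). For $|\epsilon|<1$, Mehler's formula gives
$$\sum_l\mu_l^{1+\epsilon}\phi_l(x)^2=C_\epsilon\exp\Big\{\frac{|x|^2}2\Big[1-\frac{\tanh((1+\epsilon)u/2)}{\tanh(u/2)}\Big]\Big\}.\tag{5}$$
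The bracket equals $-\epsilon/\alpha_*+O(\epsilon^2)$.

Put $t_0=\sigma^2/m$ and $v_*(x)=\sum_l\mu_l\phi_l(x)^2/(1+\mu_l/t_0)$. For $0<\epsilon<1$,
$$v_*\le t_0^{\epsilon}\sum_l\mu_l^{1-\epsilon}\phi_l^2,\qquad\tau^2-v_*\le t_0^{-\epsilon}\sum_l\mu_l^{1+\epsilon}\phi_l^2 .$$
Fix $0<\alpha'<\alpha_*<\alpha''$. Taking $\epsilon$ small in (5), we obtain, for large $m$,
$$v_*(x)\le m^{-c}\ \text{ if }|x|^2\le2\alpha'\log m,\qquad v_*(x)\ge\tau^2-m^{-c}\ \text{ if }|x|^2\ge2\alpha''\log m.\tag{6}$$

Let $K_x=K(\cdot-x)$. On $\mathbb H$, define $\hat\Sigma=m^{-1}\sum_jK_{X_j}\otimes K_{X_j}$ and $\Sigma=\mathbb E\hat\Sigma$. By (1), $v(x)=\langle K_x,(I+\hat\Sigma/t_0)^{-1}K_x\rangle$. The same expression with $\Sigma$ is $v_*(x)$.

Convexity of the inverse gives $\mathbb Ev(x)\ge v_*(x)$. Apply Markov's inequality to $\tau^2-v\ge0$ and use (6). With probability tending to one, $v\ge\tau^2/2$ on at least half of the $p$-mass of $\{|x|^2\ge2\alpha''\log m\}$. By (3), $\mathrm{IPFS}(X^m)\ge m^{-\alpha''+o(1)}$.

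For the upper bound, let $t_1=(\log m)^{d+1}/m$. Since $\|K_x\|_{\mathbb H}^2=\tau^2$, independence gives the Hilbert–Schmidt bound
$$\mathbb E\big\|(\Sigma+t_1)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+t_1)^{-1/2}\big\|_{\rm HS}^2\le\frac{\tau^2}{mt_1}\sum_l\frac{\mu_l}{\mu_l+t_1}=O\Big(\frac1{\log m}\Big).$$
So $\hat\Sigma+t_1\succeq(\Sigma+t_1)/2$ with probability tending to one. On this event, for large $m$,
$$I+\hat\Sigma/t_0\ \succeq\ I+\hat\Sigma/t_1\ \succeq\ \frac{t_0}{2t_1}\,(I+\Sigma/t_0).$$
Hence $v\le C(\log m)^{d+1}v_*$ everywhere. By (3) and (6), the ball $\{|x|^2\le2\alpha'\log m\}$ contributes at most $k\exp(-m^{c})$ to IPFS. Its complement has mass $m^{-\alpha'+o(1)}$. Let $\alpha',\alpha''\to\alpha_*$. □

**Proof of Theorem 2.** Put
$$R=\sqrt{2\log m},\qquad\ell=(\log R)^2/R,\qquad\Lambda=R^{2\nu/(2\nu+1)}.$$
Call a quantity *negligible* if it is $O(R^{-N})$ for every $N$. For $|x|=R+t$,
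$$m\,p(x)=(2\pi)^{-d/2}e^{-Rt-t^2/2}.\tag{7}$$
Fix $\alpha$ with $\nu/(2\nu+1)<\alpha<\min(\nu,1)$. Since $\int|\omega|^{2\alpha}S<\infty$,
$$\mathbb E(y_i(x)-y_i(x'))^2\le C|x-x'|^{2\alpha},\qquad|f(x)-f(x')|\le C\|f\|_{\mathbb H}|x-x'|^\alpha.\tag{8}$$

*Step 1: the extent of the sample.* By (7), the expected number of points with $|X_j|>R+\ell$ is $O(R^de^{-R\ell})$, which tends to zero.

Cover the ball $\{|x|\le R-\ell\}$ by $O(R^de^{R\ell/4})$ cubes of volume $e^{-R\ell/4}$. Each cube has expected count at least $ce^{3R\ell/4}$. By Chebyshev's inequality and a union bound, all cubes contain at least half their expected count with probability $1-O(R^de^{-R\ell/2})$. Predicting by the average output in a cube and using (8) shows that $v$ is then negligible on this ball. From now on we work on the event that this holds and that all $|X_j|\le R+\ell$.

*Step 2: the MSE near the edge.* For each fixed $B$, we claim that
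$$\Lambda v(x)=C_\nu z_+^{2\nu}+o(1)\quad\text{uniformly for }|x|=R+z\Lambda/R,\ \ -R\ell/\Lambda\le z\le B.\tag{9}$$
Rotate so that $x=(R+t)e_1$, with $t=z\Lambda/R$. Let $V$ be the half-space prediction variance of Lemma 2 below. Functions vanishing on $\{x_1'\le R+\ell\}$ vanish at every covariate point. So (1) gives $v(x)\ge V(t-\ell)$ when $t>\ell$.

For the upper bound, let $f$ satisfy the constraint in (1). Then $|f|\le\sqrt v$, so $f$ is negligible on the ball of radius $R-\ell$. We modify $f$ so that it vanishes on a half-space.

Choose a smooth $\zeta$ supported in the unit ball, with $\zeta(0)=1$ and $\widehat\zeta\ge0$. Put $f_1=\zeta((\cdot-x)/T)f$. This is an average of the functions $e^{i\omega\cdot(\cdot-x)/T}f$ under the probability density $(2\pi)^{-d}\widehat\zeta$. Multiplication by such an exponential has norm at most $(1+|\omega|/(T\lambda))^s$ on the complexification of $\mathbb H$. Given $\epsilon>0$, we can therefore fix $T$ so that $\|f_1\|_{\mathbb H}\le1+\epsilon$. Because $T^2=o(R\ell)$, the part of the support of $f_1$ with $x_1'\le R-2\ell$ lies in the ball of radius $R-\ell$. So $f_1$ is negligible on that half-space.

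Convolve $f_1$ with a fixed smooth probability density rescaled to the ball of radius $\ell$, and call the result $f_2$. Then $\|f_2\|_{\mathbb H}\le1+\epsilon$, and $|f_2(x)-f(x)|\le C\ell^\alpha$ by (8). Every derivative of $f_2$ is negligible on $\{x_1'\le R-3\ell\}$.

Finally, multiply $f_2$ by a smooth step in $x_1'$ that rises from 0 at $R-4\ell$ to 1 at $R-3\ell$, with $j$th derivative $O(\ell^{-j})$. The part removed has support of bounded volume and negligible derivatives, so its $\mathbb H$-norm is negligible. The value at $x$ is unchanged. Hence
$$\sqrt{v(x)}\le(1+2\epsilon)\sqrt{V(t+4\ell)}+C\ell^\alpha.$$
Now $\Lambda(\Lambda/R)^{2\nu}=1$, $\ell=o(\Lambda/R)$ and $\Lambda\ell^{2\alpha}\to0$. Thus Lemma 2 gives (9).

*Step 3: integration.* By (3), the ball of radius $R-\ell$ contributes $o(m^{-2})$ to IPFS. The region $z>B$ has mass at most $m^{-1}e^{-(B+o(1))\Lambda}$. On the remaining shell, $p(x)=m^{-1}e^{-(z+o(1))\Lambda}$, and the volume factors are $e^{o(\Lambda)}$. For large $B$, (3), (9) and Laplace's method give
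$$-\Lambda^{-1}\log\{m\cdot\mathrm{IPFS}(X^m)\}\to\min_{z>0}\Big\{z+\frac{\delta^2}{4C_\nu z^{2\nu}}\Big\}.$$
This minimum is the stated constant. □

**LEMMA 2.** *For the Matérn kernel, let*
$$V(t)=\sup\{f(te_1)^2:\ \|f\|_{\mathbb H}\le1,\ f=0\text{ on }\{x_1\le0\}\}.$$
*Then $V(t)\sim C_\nu t^{2\nu}$ as $t\downarrow0$.*

**Proof of Lemma 2.** Write $\omega=(\omega_1,\omega')$ and $\lambda'=(\lambda^2+|\omega'|^2)^{1/2}$. Let $\chi_+\in L^2$ have Fourier transform $\sqrt A(\lambda'+i\omega_1)^{-s}$. The squared modulus of this transform is $S$, so $f_0\mapsto\chi_+*f_0$ is an isometry from $L^2$ onto $\mathbb H$.

For fixed $\omega'$, both $(\lambda'+i\omega_1)^{s}$ and its reciprocal are analytic with polynomial growth in the lower half-plane. By the Paley–Wiener theorem, $\chi_+*f_0$ vanishes on $\{x_1\le0\}$ if and only if $f_0$ does.

The transform of $\chi_+$ in its last $d-1$ variables is $\sqrt A\,x_1^{s-1}e^{-\lambda'x_1}/\Gamma(s)$ for $x_1>0$, and zero otherwise. The Cauchy–Schwarz inequality and Plancherel's identity give
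$$V(t)=\int_{0<x_1<t}\chi_+^2=\frac{A}{\Gamma(s)^2(2\pi)^{d-1}}\int_0^tx_1^{2s-2}\int_{\mathbb R^{d-1}}e^{-2\lambda'x_1}\,d\omega'\,dx_1.$$
For $d=1$ there is no integration over $\omega'$. As $x_1\downarrow0$, the inner integral is asymptotic to $x_1^{1-d}\int e^{-2|\omega'|}d\omega'=x_1^{1-d}\pi^{d/2-1}\Gamma(d/2)$. Substituting the value of $A$ gives $C_\nu$. □

**Proof of Theorem 3.** By A.3,
$$\max_Q\sup_{x\in Q}|\log p(x)+U(x_Q)|=o(L),\qquad\int_{D^c}p\le e^{-L+o(L)}.\tag{10}$$
Also $\operatorname{vol}\Omega\asymp L^\theta$ and $\eta^d=e^{-o(L)}$. Since $m_0(cL)/m_0(L)\to c^{q+\theta}$, factors $e^{o(L)}$ in IPFS do not affect asymptotic budgets. We use this fact here and in the proof of Theorem 4.

Put $u_Q=(1-U(x_Q)/L)_+$. Riemann sums give $\varrho\eta^d\sum_Qu_Q^q\sim m_0(L)$. Lemmas 3 and 4 below relate levels to the values $v_r=\delta^2r^{-1/q}/(4L)$.

For the upper bound, fix $a\in(0,1]$ and bring each $Q^+$ to level $u_Q^q+a$. This costs at most $(1+Ca+o(1))m_0(L)$ points, with $C$ independent of $a$. Lemma 3 gives $\delta^2/(4v(x))\ge(1-o(1))u_QL$ on $Q\cap D$. By (3) and (10), $\mathrm{IPFS}\le e^{-L+o(L)}$. Let $a\to0$.

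For the lower bound, it suffices to consider fixed points with $\mathrm{IPFS}\le e^{-L}$. Fix small $a,\epsilon>0$ and take a cell with $u_Q^q\ge a$. By Markov's inequality and (10), $\mathbb E\Pi(x)\le e^{-u_QL+o(L)}$ outside a subset of $Q$ of volume $\epsilon\eta^d$. Now use (3) with $t$ small and $\log\bar\Phi(z)\sim-z^2/2$. For large $L$, these $x$ satisfy $v(x)\le v_r$ with $r=(1-\epsilon)u_Q^q$. Lemma 4 gives
$$m\ge(1-4\epsilon)(1-Ca-o(1))\,m_0(L).$$
Let $a,\epsilon\to0$. □

For the next two lemmas, put $S_r(\omega)=r\varrho S(b_r\omega)/\sigma^2$. In the Matérn case, $S_r=(\lambda^2/b_r^2+|\omega|^2)^{-s}$. In the squared exponential case, $S_r\asymp\varrho^{1-|\omega|^2}$. In both cases,
$$b_r\asymp b,\qquad\frac{\kappa\sigma^2b_r^d}{r\varrho}\sim v_r.\tag{11}$$
These relations are uniform for $r$ in compact subsets of $(0,\infty)$.

**LEMMA 3.** *Fix $a\in(0,1]$ and suppose that $\Omega$ has level $a$. Let $x\in D$, and suppose that the ball of radius $\xi$ about $x$ has level $r\in[a,2]$. Then $v(x)\le(1+o(1))v_r$, uniformly in $x$, $r$ and the design.*

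**Proof of Lemma 3.** Fix $\epsilon>0$. Choose a function $F$ whose transform $\widehat F$ is even, smooth and compactly supported, with values in $[0,1]$. In the Matérn case, require $\widehat F=1$ near zero and
$$(2\pi)^{-d}\int\big\{(1-\widehat F)^2|\omega|^{-2s}+\widehat F^2\big\}\le\kappa+\epsilon.$$
This is possible because $(1+|\omega|^{2s})^{-1}$ gives the value $\kappa$. In the squared exponential case, require $\widehat F=1$ on a neighborhood of the closed unit ball and $\|F\|_2^2\le\kappa+\epsilon$.

Give each $x'\in h\mathbb Z^d$ the weight $w_{x'}=(hb_r)^dF(b_r(x'-x))$. Since $hb_r\to0$, Poisson summation shows that, for large $L$, the sum $\sum w_{x'}e^{i\omega\cdot(x'-x)}$ equals $\widehat F(\omega/b_r)$ when $|\omega|\le\pi/h$. It has modulus at most one for all $\omega$. Therefore
$$\mathbb E\Big(y_i(x)-\sum_{x'}w_{x'}y_i(x')\Big)^2\le\frac{\sigma^2b_r^d}{r\varrho(2\pi)^d}\Big\{\int(1-\widehat F)^2S_r+4\int_{|\omega|>\pi/(hb_r)}S_r\Big\}.$$
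The second integral tends to zero. The first is at most $\int(1-\widehat F)^2|\omega|^{-2s}$ in the Matérn case, and tends to zero in the other case.

The distance from $D$ to $\Omega^c$ is at least $cL^{1/\beta}$, and $F$ is a Schwartz function. Dropping the weights outside $\Omega$ thus changes the root MSE by less than any power of $1/L$. Apply the remaining weights to the average outputs at the lattice points. The noise contributes at most
$$\frac{\sigma^2b_r^d}{r\varrho}\sum_{x'}(hb_r)^dF(b_r(x'-x))^2\Big(1+\frac2a\mathbf 1_{\{|x'-x|\ge\xi\}}\Big)=\frac{\sigma^2b_r^d}{r\varrho}\big(\|F\|_2^2+o(1)\big),$$
because $b_r\xi\to\infty$. Adding the two contributions and using (11) gives $v(x)\le(1+\epsilon/\kappa+o(1))v_r$. □

**LEMMA 4.** *Fix $a,\epsilon\in(0,1)$. For large $L$, the following holds for any $m$ covariate points in $\mathbb R^d$. Let $\mathcal Q$ be a family of cells, with numbers $r_Q\in[a,1]$. Suppose that in each $Q\in\mathcal Q$, $v\le v_{r_Q}$ outside a set of volume $\epsilon\eta^d$. Then*
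$$m\ge(1-3\epsilon)\,\varrho\eta^d\sum_{Q\in\mathcal Q}r_Q.$$

**Proof of Lemma 4.** For a function $F$, put $E_F=(2\pi)^{-d}\int\widehat F^2|\omega|^{2s}$ in the Matérn case and $E_F=0$ in the squared exponential case. Choose $\widehat F$ real, even, smooth and compactly supported, such that
$$F(0)^2/\kappa-E_F>(1-\epsilon)\|F\|_2^2.$$
In the squared exponential case, take its support inside the open unit ball. Such an $F$ exists by approximation. Indeed, the left side equals $\|F\|_2^2$ when $\widehat F$ is $(1+|\omega|^{2s})^{-1}$ or the indicator of the unit ball, respectively.

The function $f=F(b_r(\cdot-x))$ has $\|f\|_{\mathbb H}^2=r\varrho\,\sigma^{-2}b_r^{-d}(E_F+o(1))$. If $v(x)\le v_r$, then (1) and (11) give, for large $L$,
$$\sum_{j=1}^m\frac{b_r^dF(b_r(X_j-x))^2}{\|F\|_2^2}\ge(1-\epsilon)r\varrho.\tag{12}$$
Take $r=r_Q$. Integrate (12) over those $x\in Q$ that satisfy $v(x)\le v_{r_Q}$ and lie at distance at least $\xi$ from $Q^c$. Then sum over $\mathcal Q$. The right side becomes at least $(1-\epsilon)(1-\epsilon-o(1))\varrho\eta^d\sum r_Q$.

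On the left, fix $X_j$. The cell containing it contributes at most 1. All other cells together contribute at most
$$C\int_{|x|\ge\xi}b^d(1+b|x|)^{-d-1}dx=o(1).$$
So the left side is at most $(1+o(1))m$. □

**Proof of Theorem 4.** Define
$$G_L=\frac1{WL^\theta}\int(1-U(x)/L)_+^q\,g(\mathbf y(x))\,dx.$$
Then $0<G_L\le1$ and $\mathbb EG_L=\bar g$. Lemma 5 below controls the accuracy of the pilot. Lemma 6 shows that $\psi$ exists and that $J$ is the upper-tail rate function of $G_L$.

The function $g$ is bounded and Lipschitz. By Lemma 5 with $\mathbf f=\mathbf y$, outside an event of probability $e^{-L^\theta/\gamma}$,
$$H(t)=t^{q+\theta}G_{tL}+o(1)\qquad\text{for each fixed }t\in(0,1].\tag{13}$$
All $o(\cdot)$ terms in this proof have deterministic bounds.

*Step 1: a lower bound for every policy.* Fix $0<z<z'<1$ and take any sequential policy with at most $zm_0(L)$ points. After it finishes, give it a fresh pilot of level $a$. This adds at most $Ca\,m_0(L)$ points. By Lemma 1(iii), it does not increase IPFS. Let $\Pi$, $v$ and $\hat{\mathbf y}$ refer to the enlarged data.

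Suppose that the conclusion of Lemma 5 holds for both $\mathbf y$ and $\hat{\mathbf y}$, and that $\int\Pi p\le e^{-L}$. Consider a cell that is accurate for $\hat{\mathbf y}$ and has $r_Q(1)\ge a$. By Markov's inequality and (10), $\Pi(x)\le e^{-u_QL+o(L)}$ outside a subset of volume $\epsilon\eta^d$. At these points, (2) gives
$$v(x)\le(1+o(1))\frac{\{\delta+\Delta(\tilde{\mathbf y}(x_Q))\}^2}{4u_QL}=(1+o(1))\,v_{r_Q(1)}.$$
Apply Lemma 4 to the realized covariate points, with the numbers $(1-\epsilon)r_Q(1)$. The omitted cells contribute at most $Ca+o(1)$ to $H(1)$. By (13),
$$z+Ca\ge(1-4\epsilon)(G_L-Ca-o(1)).$$
For $a$ and $\epsilon$ small, this forces $G_L\le z'$. Consequently, for large $L$, every such policy satisfies
$$\mathrm{IPFS}\ge e^{-L}\big\{\mathbb P(G_L>z')-2e^{-L^\theta/\gamma}\big\}.\tag{14}$$

*Step 2: the Three-Stage Procedure.* By construction it never uses more than $(z+Ca+o(1))m_0(L)$ points. Any unused budget may be spent arbitrarily.

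Let $x\in Q\cap D$. If $Q$ is unmarked, Lemma 3 shows that at the end of Stage 2,
$$\frac{(\delta+\hat\Delta(x))^2}{4v(x)}\ge(1-o(1))\,L\,\Big\{\frac{r_Q(\hat t)}{g(\tilde{\mathbf y}(x_Q))}\Big\}^{1/q}=(1-o(1))\big(\hat tL-U(x_Q)\big)_+.$$
By (2) and (10), $p(x)\Pi(x)\le e^{-\hat tL+o(L)}$ at that time. The marks and $\hat t$ are determined by then. So Lemma 1(iii) preserves this bound in conditional expectation through Stage 3.

If $Q$ is marked and repaired, Lemma 3 with $r=1$ gives $p(x)\Pi(x)\le e^{-L+o(L)}$. By Lemma 5, the repair is skipped with probability at most $e^{-L^\theta/\gamma}$. Together with (10), these bounds give
$$\mathrm{IPFS}\le e^{o(L)}\,\mathbb Ee^{-\hat tL}+e^{-L^\theta/\gamma}.\tag{15}$$
The event $\hat t<t$ implies $H(t)>z$. So for fixed $t\in(0,1]$ and $0<z''<z$, (13) gives, for large $L$,
$$\mathbb P(\hat t<t)\le\mathbb P\big(G_{tL}>z''t^{-(q+\theta)}\big)+e^{-L^\theta/\gamma}.\tag{16}$$

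*Step 3: the case $\theta<1$.* By (14) and Lemma 6, every budget fraction $z<1$ leaves $\mathrm{IPFS}\ge\exp\{-L-O(L^\theta)\}=e^{-L-o(L)}$. Hence $\liminf m^{\rm seq}/m_0\ge1$. Theorem 3 gives the reverse bound.

*Step 4: the case $\theta>1$.* If $z<z'<\bar g$, then $\mathbb P(G_L>z')\ge\bar g-z'$, and (14) gives $\mathrm{IPFS}\ge ce^{-L}$. If $\bar g<z''<z<1$, then (16) and Lemma 6 give $\mathbb P(\hat t<1)\le e^{-cL^\theta}$. By (15), $\mathrm{IPFS}\le e^{-L+o(L)}$. Letting $a\to0$ and $z\to\bar g$ proves $m^{\rm seq}/m_0\to\bar g$.

*Step 5: the case $\theta=1$.* Fix $0<z<z'<1$ and a small $\epsilon>0$. Apply (14) at the target exponent $L'=(1-\epsilon)L/(1+J(z'))$. By Lemma 6, every policy with at most $zm_0(L')$ points has
$$\mathrm{IPFS}\ge e^{-(1+J(z')+o(1))L'}>e^{-L}.$$
Let $\epsilon\to0$ and $z\uparrow z'$, and then take the supremum over $z'$. This gives $\liminf m^{\rm seq}/m_0\ge g_c$.

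Conversely, let $z>z''>g_c$. Fix $t\in(0,1]$ and put $\zeta=z''t^{-(q+1)}$. If $\zeta\ge1$, the first term on the right of (16) is zero. If $\zeta<1$, then $\zeta(1+J(\zeta))^{-(q+1)}<z''$, so $t(1+J(\zeta))>1$. In both cases Lemma 6 gives $e^{-tL}\mathbb P(\hat t<t)\le e^{-L+o(L)}$. For every integer $N\ge1$, it follows that
$$\mathbb Ee^{-\hat tL}\le e^{-L}+\sum_{j=1}^Ne^{-(j-1)L/N}\,\mathbb P(\hat t<j/N)\le e^{-(1-1/N)L+o(L)}.$$
By (15), $\limsup m^{\rm seq}/m_0\le g_c$.

*Step 6: the strict inequalities.* Put $z_1=(1+\bar g)/2$. Since $J$ is nondecreasing and $J(z_1)>0$,
$$g_c\le\max\{z_1,(1+J(z_1))^{-(q+1)}\}<1.$$
Since $J(\bar g+\epsilon)=o(\epsilon)$, taking $z=\bar g+\epsilon$ with $\epsilon$ small gives $g_c>\bar g$. □

**LEMMA 5.** *Fix the pilot level $a$. There is $\gamma=\gamma(L)\to0$, independent of the policy, with the following property. Let $\mathbf f$ be either $\mathbf y$ or the SK predictor based on data that include the pilot. Call a cell accurate for $\mathbf f$ if $|f_i-\tilde y_i|\le\gamma$ throughout it, for all $i$. For large $L$, with probability at least $1-e^{-L^\theta/\gamma}$, the other cells have total volume at most $\gamma L^\theta$.*

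**Proof of Lemma 5.** Let $e=y_i-\tilde y_i$, a centered Gaussian field on $\Omega$. Define the norm
$$\|e\|_*^2=\eta^d\sum_Q\sup_Qe^2.$$
Then $\|e\|_*$ is the supremum of the variables $\eta^{d/2}\sum_Qc_Qe(x_Q')$ over $\sum c_Q^2\le1$ and $x_Q'\in Q$. Countably many choices suffice.

For $x\in Q$ and $x'\in Q'$,
$$|\operatorname{Cov}(e(x),e(x'))|\le2\operatorname{osc}(K;Q-Q')+\frac{\sigma^2}{a\varrho\eta^d}\mathbf 1_{\{Q=Q'\}},$$
where osc denotes oscillation over a set. Bound the norm of the covariance matrix by its largest absolute row sum. Each of the above variables then has variance at most
$$2\int\operatorname{osc}\big(K;x+[-2\eta,2\eta]^d\big)\,dx+\frac{\sigma^2}{a\varrho}.$$
This tends to zero, since $K$ is continuous and decays exponentially. Stationarity and sample continuity also give
$$\mathbb E\|e\|_*^2\le2\operatorname{vol}(\Omega)\Big\{\mathbb E\operatorname{osc}(y_i;[0,\eta]^d)^2+\frac{\sigma^2}{a\varrho\eta^d}\Big\}=o(L^\theta).$$
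By (4), there is $\varsigma=\varsigma(L)\to0$ such that
$$\mathbb E\exp\{t\|e\|_*\}\le\exp\{t\varsigma L^{\theta/2}+\varsigma^2t^2/2\},\qquad t\ge0.$$

For any data that include the pilot, $\hat y_i-\tilde y_i=\mathbb E[e\mid\text{data}]$. By Jensen's inequality, the same bound holds for $\|\hat y_i-\tilde y_i\|_*$, however the other points were chosen.

Put $\gamma=\varsigma^{1/3}$. If the inaccurate cells have volume above $\gamma L^\theta$, then $\|f_i-\tilde y_i\|_*^2>\varsigma L^\theta/k$ for some $i$. By Chernoff's bound, this has probability at most
$$k\exp\Big\{-\frac{(\sqrt{\varsigma/k}-\varsigma)^2}{2\varsigma^2}L^\theta\Big\}\le e^{-L^\theta/\gamma}$$
for large $L$. □

**LEMMA 6.** *The limit $\psi$ exists. The function $J$ is finite and continuous on $(0,1)$, and*
$$\lim_{L\to\infty}L^{-\theta}\log\mathbb P(G_L>z)=-J(z),\qquad0<z<1.$$
*Moreover, $J(z)>0$ for $z>\bar g$, and $J(\bar g+\epsilon)=o(\epsilon)$ as $\epsilon\downarrow0$.*

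**Proof of Lemma 6.** Write $y_i=\chi*\mathcal W_i$, where the $\mathcal W_i$ are independent white noises and $\widehat\chi=\sqrt S$. The function $\chi$ is a Bessel or Gaussian kernel, so $\chi\in L^1\cap L^2$.

*Step 1: independent blocks.* For large $T$, define $\mathbf y^T$ by replacing $\chi$ with $\chi_T=\chi\mathbf 1_{\{|x|\le T\}}$. Tile $\mathbb R^d$ by cubes $B$ of side $T^2$, with centers $x_B$. Let $Z_B$ be the integral of $g(\mathbf y^T)$ over the concentric cube of side $T^2-2T$. The $Z_B$ are bounded and i.i.d. Put
$$G_L^T=\frac1{WL^\theta}\sum_B(1-U(x_B)/L)_+^q\,Z_B.$$
Since $g$ is bounded and Lipschitz, as $L\to\infty$,
$$L^\theta|G_L-G_L^T|\le CL^{\theta/2}\|\mathbf y-\mathbf y^T\|_{L^2(D)}+(C/T+o(1))L^\theta.$$
The norm on the right has mean at most $CL^{\theta/2}\|\chi-\chi_T\|_2$. By Young's inequality, it is $\|\chi-\chi_T\|_1$-Lipschitz in the noise. So (4) gives numbers $\epsilon_T\to0$ such that
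$$\limsup_{L\to\infty}L^{-\theta}\log\mathbb E\exp\{tL^\theta|G_L-G_L^T|\}\le\epsilon_T(t+t^2),\qquad t\ge0.\tag{17}$$

*Step 2: the limits $\psi$ and $\Psi$.* Let $M_L(t)=L^{-\theta}\log\mathbb E\exp(tL^\theta G_L)$, and define $M_L^T$ from $G_L^T$ in the same way. Let $\psi_T(t)=T^{-2d}\log\mathbb Ee^{tZ_B}$, and define $\Psi_T$ from $\psi_T$ as $\Psi$ is defined from $\psi$. Independence and Riemann sums give $M_L^T\to\Psi_T$. The function $\Psi_T$ is finite and differentiable on $\mathbb R$.

For large $L$, both $M_L$ and $M_L^T$ vanish at zero and are 2-Lipschitz. Apply Hölder's inequality, with exponent $\epsilon_T^{-1/2}$ on the factor involving $G_L-G_L^T$. By (17),
$$\limsup_{L\to\infty}|M_L(t)-M_L^T(t)|\le C\epsilon_T^{1/2}(|t|+t^2).$$
Hence $M_L$ converges to $\lim_T\Psi_T$. The same argument, with the indicator of $[0,R]^d$ as the weight, shows that $\psi$ exists and equals $\lim_T\psi_T$. Since $|\psi_T(t)|\le|t|$, dominated convergence gives $\Psi_T\to\Psi$. The convergence is locally uniform because each $\Psi_T$ is 1-Lipschitz.

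*Step 3: bounds on $\Psi$.* We claim that
$$\bar gt<\Psi(t)\le\bar gt+Ct^2\quad(t>0),\qquad\Psi(t)/t\to1\quad(t\to\infty).\tag{18}$$
It suffices to prove these statements for $\psi$. The upper bound follows from (4), because $\int_{[0,R]^d}g(\mathbf y)$ is $CR^{d/2}\|\chi\|_1$-Lipschitz in the noise.

For the lower bounds, partition $\mathbb R^d$ into cubes of side $1/N$. Let $P_N$ be the $L^2$ projection onto the corresponding step functions, and put $\tau_N^2=\inf_x\|P_N\chi(x-\cdot)\|_2^2$. Continuity of translations in $L^2$ gives $\tau_N^2\to\tau^2$.

Fix $\epsilon\in(0,1)$. Define a new law $\mathbb P'$ by multiplying by $1-\epsilon$ the variance of the integral of each $\mathcal W_i$ over each small cube in $[0,R]^d$. Leave the orthogonal part of the noise unchanged. Under $\mathbb P'$, the $y_i(x)$ are i.i.d. centered normal at each $x$. Their variance is at most $\tau^2-\epsilon\tau_N^2+o(1)$, except on a boundary layer of volume $o(R^d)$.

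Let $g_0(u)=\mathbb Eg(\sqrt u\,\mathbf Z)$ with $\mathbf Z\sim N(0,I_k)$. This function is continuous, has $g_0(0)=1$, and has a negative derivative for $u>0$. The entropy inequality $\log\mathbb Ee^Z\ge\mathbb E'Z-\mathrm{KL}(\mathbb P'\|\mathbb P)$ gives
$$\psi(t)\ge t\,g_0(\tau^2-\epsilon\tau_N^2)-\frac{kN^d}2\{-\epsilon-\log(1-\epsilon)\}.$$
Fix $N$ with $\tau_N>0$ and let $\epsilon\downarrow0$. The first term exceeds $\bar gt$ by order $\epsilon$, while the second is $O(\epsilon^2)$. So $\psi(t)>\bar gt$. Taking instead $N$ large and $\epsilon$ close to one, and then $t\to\infty$, gives $\psi(t)/t\to1$.

*Step 4: the rate function.* By (18), $J$ is finite on $(-\infty,1)$ and positive above $\bar g$. It is convex, hence continuous on $(-\infty,1)$.

Fix $t_0>0$. For small $\epsilon$, we have $\Psi(t_0)>t_0(\bar g+\epsilon)$. By convexity, the supremum defining $J(\bar g+\epsilon)$ may then be restricted to $[0,t_0]$. Thus $J(\bar g+\epsilon)\le t_0\epsilon$. Since $t_0$ is arbitrary, $J(\bar g+\epsilon)=o(\epsilon)$.

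*Step 5: the tail probability.* The upper bound is Chernoff's inequality. For the lower bound, take $z<z'<z''<1$. The Gärtner–Ellis theorem says that convergence of the scaled log moment generating functions to a finite differentiable function gives a large deviation principle with its Legendre transform as the rate (Dembo and Zeitouni 1998, Theorem 2.3.6). Hence
$$\liminf_{L\to\infty}L^{-\theta}\log\mathbb P(G_L^T>z')\ge-\sup_{t\ge0}\{tz''-\Psi_T(t)\}.$$
Choose $t_0$ with $\Psi(t_0)>t_0z''$. For large $T$ the supremum may be restricted to $[0,t_0]$, so it converges to $J(z'')$. By (17), for any $M$ and all large $T$,
$$\mathbb P(|G_L-G_L^T|>z'-z)\le e^{-ML^\theta}$$
once $L$ is large. Therefore $\liminf L^{-\theta}\log\mathbb P(G_L>z)\ge-J(z'')$. Let $z''\downarrow z$. □
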